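\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bfseries Optimal Correlated One-Bit Quantization for Private Federated Averaging under Full Server Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients that share secret randomness can make the errors of their private one-bit updates cancel, but the same correlation leaks information to a server that sees every bit. Salehi et al.\ recently showed that, at equal R\'enyi-certified vector-level privacy, a pairwise coupling lowers the mean squared error (MSE) of independent quantization by 16.5\%. We determine the best possible improvement over all couplings of $n$ clients. As the model dimension grows, the optimal coupling divides the MSE by exactly $\lfloor n/2\rfloor+1$. More generally, at the privacy level where independent quantization has worst-case MSE $\alpha^2/n$, every coupling has worst-case MSE at least
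\[
\frac1n\max\Bigl\{\frac{\alpha^2}{\lfloor n/2\rfloor+1}-1,\ \ \alpha-1+\frac1{3\alpha}\Bigr\}.
\]
For each R\'enyi order, two new quantizers attain this bound up to a factor $1+o(1)$ when $n/\alpha\to0$ or $n/\alpha\to\infty$, and up to a constant factor otherwise. We also characterize the optimal high-dimensional gain for every number of missing uploads. In the 50-client configuration of Salehi et al., the MSE falls from 19.03 to below 0.934, which is 95.9\% less than that of independent quantization. No coupling can go below 0.876.
\end{abstract}

\section{Introduction}
Federated learning over constrained links calls for model updates that are both short and private. The LDP-FL quantizer \citep{sun} meets both needs by sending one randomized bit per parameter, which the server rescales and averages. Averaging works on whichever uploads arrive, a useful property in vehicular networks. However, the randomization errors of different clients are independent and therefore accumulate.

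Correlated private quantization (CPQ) gives paired clients complementary random thresholds \citep{corbin,salehi}. Each bit keeps its LDP-FL distribution, but the two bits together can reveal an input. \citet{salehi} therefore introduced CPQ-$\lambda$, a mixture of CPQ and LDP-FL. Their Theorem~3 bounds its vector-level privacy against a server that observes all uploads. At matched privacy, the resulting mean squared error (MSE) is 16.5\% below that of LDP-FL. Their optimality result concerns two clients and the privacy of one bit at a time, so it leaves open how much correlation can help under this stronger observation.

We answer this question while keeping their message format, form of marginal distributions, averaging rule, group secret, and privacy accounting.

\noindent The contributions are the following.
\begin{itemize}
\item \textbf{Limits for All Couplings.} We prove two non-asymptotic lower bounds on the MSE. They hold for every number of clients, privacy level, R\'enyi order, and form of shared randomness.
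\item \textbf{Quantizers with Optimal Constants.} A pivot quantizer attains the first bound in the high-privacy regime of vector-level accounting. A softly stratified quantizer attains the second for large populations, and does so with pure differential privacy for all bits jointly.
\item \textbf{Exact Gain under Vector-Level Privacy.} The optimal gain over LDP-FL in high dimension is $\lfloor n/2\rfloor+1$, compared with about $1.2$ for CPQ-$\lambda$. In the configuration of \citet{salehi}, an explicit scheme has one twentieth of the MSE of CPQ-$\lambda$ and is within 7\% of optimal.
\item \textbf{Missing Uploads and Vector Encoders.} We express the optimal gain at every participation level as a finite-dimensional optimization. Under concentrated privacy with a small budget, encoding all coordinates jointly does not improve it.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} gives the lower bounds and the two quantizers, and combines them in the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} states the limitations. The appendices contain complete proofs.

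\section{Related Work}
\label{sec:related}
\noindent\textbf{Correlated quantization.}
\citet{suresh} reduce quantization error by stratifying the clients' thresholds, without a privacy constraint. CorBin-FL \citep{corbin} and CPQ apply complementary thresholds to LDP-FL, and joint randomized response \citep{jrr} correlates secretly paired users in frequency estimation. Our second quantizer relaxes the stratification of Suresh et al.\ with the weighting of the exponential mechanism \citep{mt}.

\noindent\textbf{Correlated noise and secure aggregation.}
A trusted server improves on independent additive noise by a factor $n$. With real-valued messages, this factor can be approached without trust, using correlated Gaussian noise \citep{vithana} or, for pure privacy, the construction of \citet{pathegama}. Secure aggregation attains the same order with compressed messages and modular decoding \citep{chen}. These schemes do not average one-bit messages. Our first lower bound shows that for $n\ge3$ the factor $n$ is out of reach for coordinatewise one-bit averaging at high privacy. It builds on an observation that Vithana et al.\ make for Gaussian noise: privacy comes from the part of a client's noise that the other messages cannot predict.

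\noindent\textbf{Local mechanisms and hidden participation.}
The hypercube mechanism of \citet{duchi} also sends one bit per parameter, but randomizes the whole vector at once. It outperforms CPQ-$\lambda$ in the configuration considered here, so we include it as a baseline. Our first quantizer hides which client contributes, an idea familiar from random check-ins \citep{balle}. Our first lower bound is of Cram\'er--Rao type; see \citet{barnes} for Fisher information bounds in the local model.

\noindent\textbf{Research gap and positioning.}
To our knowledge, earlier work gives neither an optimal coupling of LDP-FL quantizers nor a sharp lower bound when the server observes all bits. We provide both.

\section{Correlated Quantization under Server Observation}
\label{sec:main}

\noindent\textbf{Common setup.}
There are $n\ge2$ clients and $m$ model coordinates. For one coordinate, client $i$ holds $w_i\in[c-r,c+r]$, and we write $t_i=(w_i-c)/r\in[-1,1]$. Errors are stated in units of $r^2$, except in the numerical comparison. For $\epsilon>0$, let
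\[
\alpha=\alpha(\epsilon)=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad
k_n=\Bigl\lfloor\frac n2\Bigr\rfloor+1,\qquad
\Lambda(\alpha)=\alpha-1+\frac1{3\alpha}.
\]
On $[1,\infty)$, the function $\Lambda$ is increasing and satisfies $\Lambda(\alpha)\ge\alpha/3$.

\begin{definition}[One-Bit Averaging Scheme]
\label{def:scheme}
A scheme with scale $a>1$ lets client $i$ send $U_i=U_i(t_i,\Omega)\in\{-1,+1\}$, where $\Omega$ collects all shared and private randomness and is independent of the inputs. It must satisfy $\E U_i=t_i/a$. If the uploads of a set $A$ arrive, the server estimates $\bar t_A=|A|^{-1}\sum_{i\in A}t_i$ by $a|A|^{-1}\sum_{i\in A}U_i$. We write $\MSE_\ell$ for the supremum of the MSE over all inputs and all fixed sets $A$ of size $\ell$.
\end{definition}

Each bit thus has the LDP-FL distribution with the parameter-level budget $\epsilon_p$ given by $\alpha(\epsilon_p)=a$. The class consists of all couplings of such bits that clients can produce without communicating. It contains LDP-FL, CPQ, and CPQ-$\lambda$. For LDP-FL with budget $\epsilon$, we have $\MSE_\ell=\alpha^2/\ell$.

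Let $P_t$ be the law of $(U_1,\dots,U_n)$. For $\nu>1$, put $H_\nu(P,Q)=\sum_uP(u)^\nu Q(u)^{1-\nu}$ and $D_\nu=(\nu-1)^{-1}\ln H_\nu$. Let $d_\nu$ be the supremum of $D_\nu(P_t\|P_{t'})$ over neighboring inputs, that is, inputs differing in one entry. Privacy always refers to all $n$ bits, even if fewer are averaged. As in \citet{salehi}, the scheme is run independently on the $m$ coordinates. By \citet{mironov}, the complete upload is then $(\epsilon_v,\delta_v)$-differentially private with the certificate
\begin{equation}
\epsilon_v=\inf_{\nu>1}\Bigl[m\,d_\nu+\frac{\ln(1/\delta_v)}{\nu-1}\Bigr].
\label{eq:cert}
\end{equation}

\begin{definition}[Matched Privacy]
Let $d_\nu^{\rm LDP}(\epsilon)$ be the value of $d_\nu$ for LDP-FL with budget $\epsilon$. A scheme is $(\nu,\epsilon)$-matched if $d_\nu\le d_\nu^{\rm LDP}(\epsilon)$. We write $M^*(n,\nu,\epsilon)$ for the infimum of $\MSE_n$ over such schemes.
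\end{definition}

Disclosing part of $\Omega$, such as a pairing, cannot decrease $d_\nu$. Our lower bounds therefore cover that observation model as well.

\subsection{Limits for Arbitrary Couplings}
For a law $\Pi$ on $\{-1,+1\}^n$, let $X\sim\Pi$ and $S=\sum_iX_i$. Define
\[
V(\Pi)=\frac1n\sum_{i=1}^n\E\Var(X_i\mid X_{-i}),\qquad
\Psi_\ell(\Pi)=\frac{n-\ell}{n-1}+\frac{(\ell-1)\,\E S^2}{n(n-1)}.
\]
The first quantity measures how unpredictable one bit is from the others. The second is the average of $\ell^{-1}\E(\sum_{i\in A}X_i)^2$ over sets $A$ of size $\ell$. Their best ratio is
\begin{equation}
G(n,\ell)=\sup_{\Pi:\,V(\Pi)>0}\frac{V(\Pi)}{\Psi_\ell(\Pi)}.
\label{eq:G}
\end{equation}

\begin{theorem}[Lower bounds on aggregation MSE]
\label{thm:lower}
Every $(\nu,\epsilon)$-matched scheme satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Cancellation limit.} For $1\le\ell\le n$, $\MSE_\ell\ge\frac1\ell\bigl(\alpha^2/G(n,\ell)-1\bigr)$. Moreover, $G(n,n)\le k_n$.
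\item \textbf{Rounding limit.} $\MSE_n\ge\Lambda(\alpha)/n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Changing $t_i$ moves the mean of $U_i$ and leaves the law of $U_{-i}$ unchanged. Privacy therefore forces $U_i$ to retain variance given $U_{-i}$. A pointwise inequality on the cube bounds the sum of these variances by $k_n\E S^2$. Part (b) uses the fact that changing $t_i$ must flip $U_i$ with a minimum probability, and the other clients cannot compensate for the flip. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Pivot Quantizer}
Call $\Pi$ \emph{symmetric} if it is invariant under permutations and under $X\mapsto-X$. For such a law, put
\[
g_i=\E[X_i\mid X_{-i}],\qquad z_i(X)=X_i-g_i.
\]
The clients share a secret mask $X\sim\Pi$. One secretly chosen client, the pivot, resamples its bit from the conditional law given the rest of the mask, with a small tilt toward its input. All other clients send their mask bits. Algorithm~\ref{alg:pivot} gives the details.

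\begin{algorithm}[ht]
\caption{Pivot quantizer for one coordinate}
\label{alg:pivot}
\textbf{Inputs:} a symmetric law $\Pi$ with $V=V(\Pi)>0$ and a tilt $0<b<1/(2n)$.
\begin{algorithmic}[1]
\State From shared randomness, draw $X\sim\Pi$ and an independent uniform $I\in[n]$.
\State Each client $i\ne I$ sends $U_i=X_i$.
\State Using private randomness, client $I$ sends $u\in\{-1,+1\}$ with probability
\Statex \qquad$\frac12(1+ug_I)\bigl(1+nb\,t_I(u-g_I)\bigr)$.
\State The server averages the received bits with scale $a=1/(bV)$.
\end{algorithmic}
\end{algorithm}

For $x,y\ge0$ with $x+y<1$, define
\[
B_\nu(x,y)=\frac12\left[\frac{(1-y+x)^\nu}{(1-y-x)^{\nu-1}}+\frac{(1+y-x)^\nu}{(1+y+x)^{\nu-1}}\right].
\]

\begin{theorem}[Privacy and MSE of the pivot quantizer]
\label{thm:pivot}
Algorithm~\ref{alg:pivot} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Marginals and MSE.} It is a one-bit averaging scheme. For every input and every $A$ of size $\ell$, its MSE equals $a^2\Psi_\ell(\Pi)/\ell-\bar t_A^{\,2}$.
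\item \textbf{Privacy.} Let $x=b|z_1(X)|$ and $y=b\sum_{j\ne1}|z_j(X)|$. Then
\begin{equation}
e^{(\nu-1)d_\nu}\le\E B_\nu(x,y).
\label{eq:rdp}
\end{equation}
The $n$ bits are jointly $\epsilon_S$-differentially private with $\epsilon_S=\max_X\ln\frac{1-y+x}{1-y-x}$. If all shared randomness is revealed, each bit remains $\epsilon_C$-differentially private with $\epsilon_C=\max_X\ln\frac{1+nx}{1-nx}$.
\item \textbf{Calibration.} For every $\omega>1$ there is a constant $C\ge4$, depending only on $\omega$, such that $b=(\alpha^2V+4Cn^2)^{-1/2}$ gives
\[
e^{(\nu-1)d_\nu}\le1+2\nu(\nu-1)/\alpha^2\qquad(1<\nu\le\omega).
\]
The scheme is then $(\nu,\epsilon)$-matched for these $\nu$, and
\begin{equation}
\MSE_\ell\le\frac{\alpha^2}{\ell}\cdot\frac{\Psi_\ell(\Pi)}{V}\Bigl(1+\frac{4Cn^2}{\alpha^2V}\Bigr).
\label{eq:pivotmse}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
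The output law is $\Pi(u)(1+b\sum_it_iz_i(u))$. Since each $z_i$ is odd, the inputs change the first moments and leave the second moments fixed. To leading order, the privacy cost is proportional to $b^2V=1/(a^2V)$, which is the least that the proof of Theorem~\ref{thm:lower}(a) allows. See Appendix~\ref{app:pivot}.
\end{proof}

\noindent\textbf{Masks for full participation.}
For odd $n$, let $\Pi$ be uniform on $\{|S|=1\}$. The $k_n$ majority clients have $|z_i|=1$, and the others have $z_i=0$. Hence
\begin{equation}
V=k_n/n,\qquad V/\Psi_n=k_n.
\label{eq:odd}
\end{equation}
For even $n$ and $0<\tau\le1/2$, draw $X$ uniformly from $\{|S|=2\}$ with probability $\tau$, and uniformly from $\{S=0\}$ otherwise. If the other bits sum to $\pm1$, then $X_i$ agrees with their sum with conditional probability
\[
\gamma=\frac{\tau k_n}{\tau k_n+(1-\tau)n}\le\tau.
\]
Otherwise $X_i$ is determined by them. Thus all clients have $|z_i|=2\gamma$ when $S=0$. When $|S|=2$, the $k_n$ majority clients have $|z_i|=2(1-\gamma)$ and the others have $z_i=0$. Since $\Psi_n=4\tau/n$,
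\begin{equation}
V=4\tau(1-\gamma)k_n/n\ge\tau,\qquad V/\Psi_n=(1-\gamma)k_n\ge(1-\tau)k_n.
\label{eq:even}
\end{equation}
Both masks are sampled by choosing $S$ and shuffling.

\subsection{Softly Stratified Quantizer}
One pivot is not enough when $n$ is much larger than $\alpha$. In that regime we give client $i$ a secret threshold $\xi_i\in[-1,1)\cup\{\pm\infty\}$, and it sends $U_i=+1$ exactly when $\xi_i<t_i$. Evenly spread thresholds cancel errors well, but they make each threshold predictable from the others. We therefore only favor an even spread.

Fix $0<\eta\le1$, define $p$ by $1/p-1=e^{3\eta}(\alpha-1)$, and set $N=np$. Under the \emph{reference law}, the thresholds are independent. Each is uniform on $[-1,1)$ with probability $p$ and equals each of $\pm\infty$ with probability $(1-p)/2$. Let $K$ be the number of finite thresholds, and put
\[
Z=\#\{i:\xi_i=-\infty\}-\#\{i:\xi_i=+\infty\},\qquad
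D=\sup_J\bigl|\#\{i:\xi_i\in J\}-N|J|/2\bigr|.
\]
Here $J$ ranges over the half-open arcs of $[-1,1)$, viewed as a circle, including the whole circle. Let $W(j)=\E e^{-\eta|Z_j|}$, where $Z_j$ is a sum of $j$ independent uniform signs. The quantizer draws the thresholds with density proportional to
\begin{equation}
e^{-\eta D}\cdot\frac{e^{-\eta|Z|}}{W(n-K)}
\label{eq:soft}
\end{equation}
with respect to the reference law.

\begin{theorem}[Privacy and MSE of soft stratification]
\label{thm:soft}
The softly stratified quantizer has the following properties.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Marginals.} It is a one-bit averaging scheme with $\alpha\le a\le1+e^{6\eta}(\alpha-1)$.
\item \textbf{Privacy.} The $n$ bits are jointly $\epsilon$-differentially private. In particular, the scheme is $(\nu,\epsilon)$-matched for every $\nu>1$.
\item \textbf{MSE.} For fixed $\eta$ and $n/\alpha\to\infty$, $\MSE_n\le(e^{6\eta}+o(1))\Lambda(\alpha)/n$.
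\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
One threshold changes the logarithm of \eqref{eq:soft} by at most $3\eta$, which gives (a) and (b). The weighting still makes $D$ and $Z$ of order $o(\sqrt N)$. The remaining error comes from the random assignment of thresholds to clients, and it matches the rounding limit. See Appendix~\ref{app:soft}.
\end{proof}

Corollary~1 of \citet{salehi} gives $\MSE_n\le\kappa/n$ for CPQ, where $\kappa=\alpha^2/2$ if $\alpha\le2$ and $\kappa=2(\alpha-1)$ otherwise. Their bound for CPQ-$\lambda$ is larger. We have $\Lambda(\alpha)<\kappa$ for all $\alpha$; at $\epsilon=1$ the values are $1.32$ and $2.33$. For large populations, soft stratification therefore improves on this bound while keeping the joint privacy of LDP-FL, whereas CPQ has no finite joint privacy level.

\subsection{Optimal Error and Vector-Level Privacy}

\begin{theorem}[Optimal correlated one-bit quantization]
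\label{thm:main}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Minimax MSE.} Fix $\nu>1$ and let
\[
L=\frac1n\max\Bigl\{\frac{\alpha^2}{\lfloor n/2\rfloor+1}-1,\ \ \alpha-1+\frac1{3\alpha}\Bigr\}.
\]
There is a constant $C_\nu$ such that $L\le M^*(n,\nu,\epsilon)\le C_\nu L$ for all $n$ and $\epsilon$. Moreover, $M^*/L\to1$ along every sequence with $n/\alpha\to0$ or $n/\alpha\to\infty$.
\item \textbf{Vector-level privacy.} Fix $n$, $\ell$, $\epsilon_v>0$, and $0<\delta_v<1$. Let $\alpha_m$ be the infimum of the scales at which LDP-FL meets this target under \eqref{eq:cert}. For every $m$, each scheme that meets the target under \eqref{eq:cert} has
\[
\MSE_\ell\ge\frac1\ell\Bigl(\frac{\alpha_m^2}{G(n,\ell)}-1\Bigr).
\]
As $m\to\infty$, pivot quantizers meet the target and attain this bound up to a factor $1+o(1)$. The optimal gain over LDP-FL thus converges to $G(n,\ell)$.
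\item \textbf{Value of the gain.} $G(n,n)=\lfloor n/2\rfloor+1$. For $\ell<n$,
\[
\frac{n-1}{n-\ell}\Bigl(1-\frac{12}{\sqrt{n-\ell}}\Bigr)\le G(n,\ell)\le\frac{n-1}{n-\ell}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Theorem~\ref{thm:lower} supplies the lower bounds on the MSE. The masks \eqref{eq:odd} and \eqref{eq:even} match the first term of $L$, and soft stratification matches the second. Symmetric masks suffice in \eqref{eq:G}, which gives (b). See Appendix~\ref{app:main}.
\end{proof}

Table~\ref{tab:compare} uses the configuration of \citet{salehi}: $n=50$, $m=29{,}653$, $r=0.02$, and $(\epsilon_v,\delta_v)=(1,10^{-5})$, with full participation. The first two rows use their calibration and their MSE at centered inputs. The pivot rows are upper bounds valid for all inputs, as verified in Appendix~\ref{app:numbers}.

\begin{table}[ht]
\centering
\caption{Per-coordinate MSE at the same vector-level privacy target.}
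\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
Mechanism & $\epsilon_p$ & $\epsilon_S$ & $\epsilon_C$ & MSE $\downarrow$\\
\midrule
LDP-FL & 0.00119 & 0.0012 & 0.0012 & 22.79\\
CPQ-$\lambda$ & 0.00101 & 0.0023 & 1.47 & 19.03\\
\citet{duchi}, not coordinatewise & -- & -- & -- & $\approx1.74$\\
Pivot, two groups of 25 & 0.00086 & 0.0017 & 0.041 & 1.762\\
Pivot, one group of 50 & 0.00038 & 0.0079 & 0.36 & \textbf{0.934}\\
\midrule
Lower bound for Definition~\ref{def:scheme} & & & & 0.876\\
\bottomrule
\end{tabular}
\end{table}

With two groups, the pivot quantizer improves on CPQ-$\lambda$ in all three parameter-level budgets and has less than a tenth of its MSE. With one group, it accepts a larger $\epsilon_S$ and comes within 7\% of the lower bound. Both masks are tuned for full participation. When uploads may be lost, the mask should be chosen by \eqref{eq:G} for the relevant $\ell$.

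\subsection{Encoders That Use the Whole Vector}
Definition~\ref{def:scheme} treats the coordinates separately. Under truncated concentrated privacy \citep{bun} with a small budget, this restriction does not affect the optimal constant.

\begin{proposition}[Vector encoders]
\label{prop:vector}
Let each client map $t_i\in[-1,1]^m$ and arbitrary shared randomness to $U_i\in\{-1,+1\}^m$ with $\E U_i=t_i/a$. Let $\rho>0$ and $q>1$. Suppose that changing one client's vector changes the joint law of all uploads by $D_\nu\le\nu\rho$ for all $1<\nu\le q+1$. Then the worst-case coordinate-averaged MSE for $\ell$ uploads is at least
\[
\frac1\ell\Bigl(\frac{2m}{\Gamma\rho\,G(n,\ell)}-1\Bigr),\qquad \Gamma=(2/\rho)^{1/q}e^{(q+1)\rho}.
\]
As $m\to\infty$, pivot quantizers satisfy the same condition with MSE at most $(1+o(1))\,2m/(\ell\rho\,G(n,\ell))$.
\end{proposition}

For $q=\rho^{-1/2}$, we have $\Gamma\to1$ as $\rho\to0$. The proof is in Appendix~\ref{app:vector}.

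\section{Conclusion}
\label{sec:conclusion}
Under R\'enyi-certified vector-level privacy in high dimension, correlating the LDP-FL bits of $n$ clients can divide the MSE by $\lfloor n/2\rfloor+1$ and by no more. For populations much larger than $\alpha$, the optimal MSE is asymptotic to $\Lambda(\alpha)/n$.

When $n$ and $\alpha$ are comparable, our bounds agree only up to a constant factor. The lower bounds concern averaging decoders and R\'enyi guarantees, and they do not cover modular decoding or arbitrary $(\epsilon,\delta)$-private protocols. Both quantizers assume ideal randomness hidden from the server, as does the analysis of CPQ-$\lambda$. The softly stratified quantizer gives no protection if its thresholds are disclosed, and we have not designed an efficient sampler for it. Our comparisons are analytical, and the effect on learning performance remains to be measured.

\appendix
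\section*{Appendices}

\section{Auxiliary Lemmas}
For $|h|<1$, let
\[
\phi(h)=(1+h)^\nu(1-h)^{1-\nu}=(1+h)\,e^{2(\nu-1)\operatorname{artanh}h}=\sum_{j\ge0}c_jh^j.
\]
The second form shows that all $c_j\ge0$, with $c_0=1$ and $c_2=2\nu(\nu-1)$. Also,
\begin{equation}
\phi''(h)=4\nu(\nu-1)(1+h)^{\nu-2}(1-h)^{-\nu-1}>0.
\label{eq:phi2}
\end{equation}
The function $F(s)=\sum_jc_{2j}s^j$ is convex and strictly increasing on $[0,1)$, and $F(h^2)=\frac12(\phi(h)+\phi(-h))$. The extreme output probabilities of LDP-FL are $(1\pm1/\alpha)/2$, so
\begin{equation}
e^{(\nu-1)d_\nu^{\rm LDP}(\epsilon)}=F(\alpha^{-2})\ge1+2\nu(\nu-1)/\alpha^2.
\label{eq:ldp}
\end{equation}
We also use two standard facts: $H_\nu$ is jointly convex, and $D_\nu$ is nondecreasing in $\nu$.

\begin{lemma}
\label{lem:h}
For laws $P,Q$ on a finite set, let $R=(P+Q)/2$ and $h=(P-Q)/(P+Q)$.
\begin{enumerate}[label=(\alph*)]
\item $\max\{H_\nu(P,Q),H_\nu(Q,P)\}\ge F(\E_Rh^2)$, where $F(1)=\infty$.
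\item If $e^{-\epsilon}Q\le P\le e^\epsilon Q$, then $H_\nu(P,Q)\le F(\alpha^{-2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the supports differ, the left side of (a) is infinite. Otherwise $H_\nu(P,Q)=\E_R\phi(h)$ and $H_\nu(Q,P)=\E_R\phi(-h)$. Their average is $\E_RF(h^2)$, and Jensen's inequality gives (a).

Part (b) is the known extremality of randomized response \citep{kov}. Here $|h|\le1/\alpha$ and $\E_Rh=0$, so it follows by bounding the convex function $\phi$ by its chord on $[-1/\alpha,1/\alpha]$.
\end{proof}

\begin{lemma}
\label{lem:J}
Let $a\ge1$, and let $T,T'$ be independent with a common law on $[-1,1]$. The maximum of $J_a=a\,\E|T-T'|-\Var T$ over such laws is $\Lambda(a)$.
\end{lemma}
\begin{proof}
Write $T=f(Y)$, where $Y$ is uniform on $[-1,1]$ and $f$ is nondecreasing. Then $\E|T-T'|=2\E[Yf(Y)]$, so
\[
J_a=a^2/3-\Var\bigl(aY-f(Y)\bigr).
\]
The variance of a function of $Y$ is at least the second moment of its odd part. The odd part of $f$ takes values in $[-1,1]$. Hence the variance above is at least $\E(a|Y|-1)_+^2=(a-1)^3/(3a)$, with equality when $f(y)$ is $ay$ clipped to $[-1,1]$. Finally, $(a^3-(a-1)^3)/(3a)=\Lambda(a)$.
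\end{proof}

\begin{lemma}
\label{lem:walk}
Let $0<\eta\le1$. Let $Z$ have the law of a sum of any number of independent uniform signs, reweighted by $e^{-\eta|Z|}$. Then $\E Z^2\le11/\eta^2$.
\end{lemma}
\begin{proof}
The law is symmetric, and $\Pr(Z=z+2)\le e^{-2\eta}\Pr(Z=z)$ for $z\ge0$. Given $Z>0$, the variable $\lceil Z/2\rceil$ is therefore stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with success probability $1-e^{-2\eta}$. Thus $\E Z^2\le8/(1-e^{-2\eta})^2$. By concavity, $1-e^{-2\eta}\ge(1-e^{-2})\eta$, which gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
By Lemma~\ref{lem:h}(a) and \eqref{eq:ldp}, a matched scheme satisfies
\begin{equation}
\E_Rh^2\le\alpha^{-2}\quad\text{for all neighboring pairs }(P_t,P_{t'}).
\label{eq:star}
\end{equation}
This is the only consequence of privacy that we use.

\noindent\textbf{(a) Conditional variance.}
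Fix $i$ and $t_{-i}$, and let $P,Q$ be the output laws at $t_i=1$ and $t_i=-1$. The vector $U_{-i}$ has the same law under both. Hence, for every function $g$,
\[
\frac1a=\frac12\sum_u\bigl(P(u)-Q(u)\bigr)\bigl(u_i-g(u_{-i})\bigr)=\E_R\bigl[h\,(U_i-g(U_{-i}))\bigr].
\]
By Cauchy--Schwarz and \eqref{eq:star}, $\E_R(U_i-g(U_{-i}))^2\ge\alpha^2/a^2$.

Let $T$ be uniform on $\{-1,+1\}^n$ and let $\bar\Pi=\E P_T$. Averaging over $t_{-i}$ turns $R$ into $\bar\Pi$. Choose $g$ to be the conditional mean of $U_i$ under $\bar\Pi$, and average over $i$. This gives
\begin{equation}
V(\bar\Pi)\ge\alpha^2/a^2.
\label{eq:V}
\end{equation}
By unbiasedness, $\E\bigl(\sum_{i\in A}(aU_i-T_i)\bigr)^2=a^2\E(\sum_{i\in A}U_i)^2-\ell$ whenever $|A|=\ell$. Averaging over $A$ yields
\begin{equation}
\ell\,\MSE_\ell\ge a^2\Psi_\ell(\bar\Pi)-1\ge\frac{a^2V(\bar\Pi)}{G(n,\ell)}-1\ge\frac{\alpha^2}{G(n,\ell)}-1.
\label{eq:chain}
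\end{equation}

\noindent\textbf{(a, continued) An inequality on the cube.}
Let $u\in\{-1,+1\}^n$ have sum $s$. Predict $u_i$ by $-\sgn(s-u_i)$, with $\sgn0=0$. This prediction depends only on $u_{-i}$. Counting the majority coordinates gives
\[
\sum_{i=1}^n\bigl(u_i+\sgn(s-u_i)\bigr)^2=
\begin{cases}
0,&s=0,\\
(n+1)/2,&|s|=1,\\
2(n+|s|),&|s|\ge2.
\end{cases}
\]
Since $s$ and $n$ have the same parity, the right side equals $k_ns^2$ when $|s|\le2$. When $|s|\ge3$, its ratio to $s^2$ is at most $2(n+3)/9\le(n+1)/2\le k_n$. The conditional mean minimizes squared error, so $nV(\Pi)\le k_n\E S^2$ for every $\Pi$. As $\Psi_n=\E S^2/n$, we obtain $G(n,n)\le k_n$.

\noindent\textbf{(b) Rounding limit.}
Since $V\le1$, inequality \eqref{eq:V} gives $a\ge\alpha$. Put $f_i(t,\Omega)=aU_i(t,\Omega)-t$. For fixed $t,t'$, the difference $U_i(t,\Omega)-U_i(t',\Omega)$ lies in $\{0,\pm2\}$ and has mean $(t-t')/a$. Its second moment is thus at least $2|t-t'|/a$, and
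\[
\E\bigl(f_i(t,\Omega)-f_i(t',\Omega)\bigr)^2\ge2a|t-t'|-(t-t')^2.
\]
Draw all $T_i,T_i'$ independently from the maximizing law in Lemma~\ref{lem:J}. Given $\Omega$, the variables $f_i(T_i,\Omega)$ are independent. Therefore
\begin{align*}
n^2\MSE_n&\ge\E\Var\Bigl(\sum_if_i(T_i,\Omega)\Bigm|\Omega\Bigr)
=\frac12\sum_i\E\bigl(f_i(T_i,\Omega)-f_i(T_i',\Omega)\bigr)^2\\
&\ge n\Lambda(a)\ge n\Lambda(\alpha).
\end{align*}
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:pivot}}
\label{app:pivot}
\noindent\textbf{(a) Marginals and MSE.}
The pivot's two probabilities are nonnegative because $2nb<1$. They sum to one because $(1+ug_I)/2$ is a law with mean $g_I$. Given $I=i$, the output law is $\Pi(u)(1+nb\,t_iz_i(u))$. Hence
\begin{equation}
P_t(u)=\Pi(u)\Bigl(1+b\sum_{i=1}^nt_iz_i(u)\Bigr).
\label{eq:law}
\end{equation}
Under $\Pi$, we have $\E X_j=0$, $\E[X_jz_j]=V$, and $\E[X_jz_i]=0$ for $i\ne j$. It follows that $\E U_j=bVt_j=t_j/a$.

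Each $z_i$ is odd, so every even function has the same mean under $P_t$ as under $\Pi$. By exchangeability, $\E(\sum_{i\in A}U_i)^2=\ell\,\Psi_\ell(\Pi)$. Subtracting the squared mean of the estimate gives the stated MSE.

\noindent\textbf{(b) Privacy.}
The value of $\epsilon_S$ follows from \eqref{eq:law} and exchangeability. The value of $\epsilon_C$ follows from the pivot's rule, since the other bits do not depend on any input.

For \eqref{eq:rdp}, we may assume that the inputs differ at client 1. The law $P_t$ is affine in $t_1$ and $H_\nu$ is jointly convex, so it suffices to treat $t_1=-t_1'\in\{-1,+1\}$. Put $\tilde x=bt_1z_1$ and $\tilde y=b\sum_{j\ne1}t_jz_j$. Then $|\tilde x|=x$, $|\tilde y|\le y$, and $x+y\le2nb<1$. Thus
\[
H_\nu(P_t,P_{t'})=\E\Bigl[(1+\tilde y)\,\phi\Bigl(\frac{\tilde x}{1+\tilde y}\Bigr)\Bigr]
=\sum_{j\ge0}c_j\,\E\Bigl[\tilde x^j\,\frac{(1+\tilde y)^{1-j}+(-1)^j(1-\tilde y)^{1-j}}2\Bigr],
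\]
where the second step averages over $X\mapsto-X$. The terms $j=0$ and $j=1$ equal $1$ and $0$.

For $j\ge2$, the absolute value of the last fraction is the even or odd part of $(1-s)^{1-j}$, evaluated at $s=|\tilde y|$. This power series has nonnegative coefficients, so the value is at most $\frac12[(1-y)^{1-j}+(-1)^j(1+y)^{1-j}]$. Summing these bounds over $j$ gives $\E B_\nu(x,y)$.

\noindent\textbf{(c) Calibration.}
Let $\chi(x,y)=(1+y)^2(1+y+x)^{\nu-2}(1+y-x)^{-\nu-1}$. Taylor's formula in $x$ and \eqref{eq:phi2} give
\[
B_\nu(x,y)=1+2\nu(\nu-1)x^2\int_0^1(1-s)\bigl[\chi(sx,-y)+\chi(-sx,y)\bigr]\,ds.
\]
The function $\chi(x,-y)+\chi(-x,y)$ equals $2$ at the origin and has zero gradient there. Its second derivatives are bounded on $|x|+|y|\le1/2$, uniformly for $1\le\nu\le\omega$. So there is $C=C(\omega)\ge4$ with
\[
B_\nu(x,y)\le1+2\nu(\nu-1)x^2\bigl(1+C(x+y)^2\bigr)\qquad(x+y\le1/2).
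\]
The chosen $b$ satisfies $x+y\le2nb\le1/2$ and $\E x^2=b^2V\le\alpha^{-2}$. Therefore
\[
\E\bigl[x^2(1+C(x+y)^2)\bigr]\le b^2V+\frac{4Cn^2b^2}{\alpha^2}=\frac1{\alpha^2}.
\]
This proves the divergence bound, and \eqref{eq:ldp} shows that the scheme is matched. Substituting $a^2=(\alpha^2V+4Cn^2)/V^2$ into (a) gives \eqref{eq:pivotmse}.\qed

\section{Proof of Theorem~\ref{thm:soft}}
\label{app:soft}
\noindent\textbf{Effect of one threshold.}
Moving a finite threshold changes $D$ by at most $1$. Reversing an infinite threshold changes $|Z|$ by at most $2$. Switching between a finite and an infinite value changes each of $D$ and $|Z|$ by at most $1$. It also changes $\ln W(n-K)$ by at most $\eta$, since adding one sign changes $|Z_j|$ by $1$.

In all cases, the logarithm of \eqref{eq:soft} changes by at most $3\eta$. Consequently, for either sign,
\begin{equation}
\frac{2e^{-6\eta}}{\alpha-1}=e^{-3\eta}\frac{2p}{1-p}
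\le\frac{\Pr(\xi_i\text{ finite}\mid\xi_{-i})}{\Pr(\xi_i=\pm\infty\mid\xi_{-i})}
\le e^{3\eta}\frac{2p}{1-p}=\frac2{\alpha-1}.
\label{eq:odds}
\end{equation}

\noindent\textbf{(a) Marginals.}
The law of the thresholds is invariant under permutations, under common rotations of the finite thresholds, and under exchanging $+\infty$ with $-\infty$. Define $1/a=\Pr(\xi_i\text{ finite})$. A finite threshold is then uniform, and the two infinite values are equally likely. Hence $\E U_i=t_i/a$. Averaging \eqref{eq:odds} after clearing denominators gives $\alpha-1\le a-1\le e^{6\eta}(\alpha-1)$.

\noindent\textbf{(b) Privacy.}
Fix $t_{-i}$ and condition on $\xi_{-i}$, which determines $U_{-i}$. For every $t_i$, the conditional probability of $U_i=+1$ lies between those of $\{\xi_i=-\infty\}$ and $\{\xi_i<+\infty\}$. By \eqref{eq:odds}, these differ by a factor of at most $1+2/(\alpha-1)=e^\epsilon$. The same holds for $U_i=-1$. Averaging over $\xi_{-i}$ proves joint privacy, and Lemma~\ref{lem:h}(b) gives the R\'enyi statement.

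\noindent\textbf{(c) Balance of the thresholds.}
We have $e^{-3\eta}n/\alpha\le N\le n/\alpha$, so $N\to\infty$. Given the indices and values of the finite thresholds, $Z$ has the law in Lemma~\ref{lem:walk}. Thus $\E Z^2\le11/\eta^2$.

Under the reference law, the second factor in \eqref{eq:soft} has conditional mean one given the finite thresholds. These therefore follow the reference law reweighted by $e^{-\eta D}$. We claim that $\E D^2=o(N)$.

Fix $\delta>0$ and work under the reference law. The variable $K$ is binomial with mean $N$ and variance at most $N$. Hence $\Pr(|K-N|\le\delta\sqrt N)$ stays bounded away from zero. This follows from Chebyshev's inequality if the variance is at most $\delta^2N/2$, and from the central limit theorem otherwise.

Given $K$, the finite thresholds are independent and uniform. Let $\Delta_K$ be their Kolmogorov--Smirnov distance from the uniform law. By Kolmogorov's limit theorem, $\Pr(\sqrt K\Delta_K\le\delta\mid K)$ has a positive limit as $K\to\infty$. Since $D\le|K-N|+2K\Delta_K$, there is $c_\delta>0$ with $\Pr(D\le4\delta\sqrt N)\ge c_\delta$ for all large $N$.

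The normalizing constant of the reweighted law is thus at least $c_\delta e^{-4\eta\delta\sqrt N}$. Under that law,
\[
\E D^2\le64\delta^2N+c_\delta^{-1}e^{4\eta\delta\sqrt N}\sup_{s\ge8\delta\sqrt N}s^2e^{-\eta s}=64\delta^2N+o(1).
\]
As $\delta$ is arbitrary, the claim follows.

\noindent\textbf{(c, continued) Aggregation error.}
Let $s_t(\xi)=+1$ if $\xi<t$ and $s_t(\xi)=-1$ otherwise. Put $f_i=as_{t_i}-t_i$ and $\bar f=n^{-1}\sum_if_i$. By exchangeability, the error of the sum has the law of $\sum_if_i(\xi_{\sigma(i)})$ for an independent uniform permutation $\sigma$.

For an $n\times n$ array $(v_{ij})$, the sum $\sum_iv_{i\sigma(i)}$ has variance
\[
\frac1{n-1}\sum_{i,j}(v_{ij}-v_{i\cdot}-v_{\cdot j}+v_{\cdot\cdot})^2\le\frac1{n-1}\sum_{i,j}(v_{ij}-v_{\cdot j})^2,
\]
where dots denote averages \citep{hoeffding}. Apply this with $v_{ij}=f_i(\xi_j)$, conditionally on $\xi$. The conditional mean is $Y=\sum_j\bar f(\xi_j)$, so
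\[
\E\Bigl(\sum_if_i(\xi_i)\Bigr)^2\le\frac n{n-1}\sum_i\E\bigl(f_i(\xi_1)-\bar f(\xi_1)\bigr)^2+\E Y^2.
\]

By (a), $\E(f_i(\xi_1)-f_j(\xi_1))^2=2a|t_i-t_j|-(t_i-t_j)^2$. The sum on the right therefore equals $nJ_a$ for the empirical law of the inputs. By Lemma~\ref{lem:J}, it is at most $n\Lambda(a)$.

Next, $|\sum_js_t(\xi_j)-Nt|\le|Z|+2D$ for every $t$. So $Y$ lies within $a(|Z|+2D)$ of a constant. Since $\E Y=0$,
\[
\E Y^2\le a^2\E(|Z|+2D)^2=o(\alpha^2N)=o(n\alpha).
\]
These bounds are uniform in the inputs. Finally, $\Lambda(a)\le e^{6\eta}\Lambda(\alpha)$ by (a), and $\alpha\le3\Lambda(\alpha)$. Dividing by $n^2$ proves (c).\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\noindent\textbf{(a) Minimax MSE.}
Theorem~\ref{thm:lower} gives $M^*\ge L$. Use \eqref{eq:pivotmse} with the mask \eqref{eq:odd} for odd $n$, and with the mask \eqref{eq:even} and $\tau=\min\{1/2,n/\alpha\}$ for even $n$. In both cases,
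\begin{equation}
M^*\le\frac{\alpha^2}{nk_n}\Bigl(1+C'_\nu\Bigl(\frac n\alpha+\frac{n^2}{\alpha^2}\Bigr)\Bigr)
\label{eq:upper}
\end{equation}
for a constant $C'_\nu$. If $n/\alpha\to0$, then $\alpha^2/k_n\to\infty$, and hence $M^*/L\to1$. If $n/\alpha\to\infty$, Theorem~\ref{thm:soft} gives $\limsup M^*/L\le e^{6\eta}$ for every $\eta$, so again $M^*/L\to1$.

In particular, there is $K_0$ such that $M^*\le2L$ whenever $n/\alpha\ge K_0$. Since $\Lambda\ge1/3$, we always have $\alpha^2/(nk_n)\le4L$. Thus \eqref{eq:upper} bounds $M^*/L$ when $n/\alpha\le K_0$.

\noindent\textbf{(b) Lower bound.}
Consider a scheme that meets the target. Define $\alpha'$ by $(\alpha')^{-2}=\sup\E_Rh^2$, with the supremum over neighboring pairs. By Lemma~\ref{lem:h}(a) and \eqref{eq:ldp}, LDP-FL with scale $\alpha'$ has no larger divergence than the scheme at any order. It therefore meets the target, so $\alpha'\ge\alpha_m$. Hence \eqref{eq:star} holds with $\alpha=\alpha_m$, and \eqref{eq:chain} applies.

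\noindent\textbf{(b, continued) Achievability.}
Let $\beta=\ln(1/\delta_v)$, and define $\rho$ by $\rho+2\sqrt{\rho\beta}=\epsilon_v$. We first show that $\alpha_m^2\sim2m/\rho$.

If $\alpha^2=2m/x$ for a fixed $x>0$, then \eqref{eq:ldp} gives $m\,d_\nu^{\rm LDP}\to\nu x$ for each $\nu$. By monotonicity in $\nu$, the convergence is locally uniform, and large orders do not affect the infimum in \eqref{eq:cert}. Orders near $1$ do not affect it because of the term $\beta/(\nu-1)$. The certificate of LDP-FL thus tends to $x+2\sqrt{x\beta}$. It is monotone in $\alpha$, so $\alpha_m^2\sim2m/\rho$.

The functional $V$ is an infimum of linear functionals of $\Pi$ and is therefore concave, while $\Psi_\ell$ is affine. Both are invariant under permutations and the global sign change. Averaging over these symmetries shows that symmetric laws suffice in \eqref{eq:G}.

Fix a symmetric $\Pi$ with $V>0$. Apply Theorem~\ref{thm:pivot}(c) with $\alpha^2=2m/\rho$ and $\omega=\nu=1+\sqrt{\beta/\rho}$. Then $m\,d_\nu\le\nu\rho$, so the certificate is at most $\nu\rho+\beta/(\nu-1)=\epsilon_v$. By \eqref{eq:pivotmse}, $\MSE_\ell\le(1+o(1))\alpha_m^2\Psi_\ell/(\ell V)$. Letting $V/\Psi_\ell$ approach $G(n,\ell)$ completes the argument.

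\noindent\textbf{(c) Value of the gain.}
Theorem~\ref{thm:lower}(a), \eqref{eq:odd}, and \eqref{eq:even} with $\tau\to0$ give $G(n,n)=k_n$. For $\ell<n$, the upper bound follows from $V\le1$.

For the lower bound, take $\Pi\propto e^{-\eta|S|}$ with $\eta=(n-\ell)^{-1/4}$. The conditional log-odds of each bit are at most $2\eta$ in absolute value. Hence $|g_i|\le\tanh\eta$ and $V\ge1-\eta^2$. By Lemma~\ref{lem:walk},
\[
\Psi_\ell\le\frac{n-\ell+11/\eta^2}{n-1}=\frac{n-\ell}{n-1}\,(1+11\eta^2).
\]
The claim follows from $(1-\eta^2)/(1+11\eta^2)\ge1-12\eta^2$.\qed

\section{Proof of Proposition~\ref{prop:vector}}
\label{app:vector}
Fix a client $i$ and the other clients' inputs. Let $P_t$ now denote the law of all uploads when client $i$ holds $t\in\{-1,+1\}^m$. For uniform $T$, put $\bar P=\E P_T$ and $\zeta_j(u)=\E[T_jP_T(u)]/\bar P(u)$.

\noindent\textbf{Total information.}
Let $R_t,h_t$ be as in Lemma~\ref{lem:h} for the pair $(P_t,P_{-t})$. The odd part of $t\mapsto P_t(u)$ is $R_t(u)h_t(u)$. Bessel's inequality for the orthonormal functions $T_1,\dots,T_m$ gives
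\[
\sum_j\E_{\bar P}\zeta_j^2\le\max_t\E_{R_t}\bigl[h_t^2R_t/\bar P\bigr].
\]
By Lemma~\ref{lem:h}(a), $1+2\nu(\nu-1)\E_{R_t}h_t^2\le e^{\nu(\nu-1)\rho}$. Letting $\nu\downarrow1$ yields $\E_{R_t}h_t^2\le\rho/2$. Joint convexity gives $H_{q+1}(R_t,\bar P)\le e^{q(q+1)\rho}$. By H\"older's inequality and $|h_t|\le1$,
\[
\E_{R_t}\bigl[h_t^2R_t/\bar P\bigr]\le(\E_{R_t}h_t^2)^{1-1/q}\,H_{q+1}(R_t,\bar P)^{1/q}\le\Gamma\rho/2.
\]

\noindent\textbf{Aggregation error.}
Let $g_j$ be any function of the other clients' bits in coordinate $j$. Its mean does not depend on $t$, so $\E_{\bar P}[\zeta_j(U_{ij}-g_j)]=1/a$. Summing over $j$ and applying Cauchy--Schwarz gives
\[
\frac1m\sum_j\E_{\bar P}(U_{ij}-g_j)^2\ge\frac{2m}{\Gamma\rho a^2}.
\]
Let $\bar\Pi_j$ be the law of the $n$ bits in coordinate $j$ when all inputs are independent uniform signs. Choose $g_j$ to be the conditional mean under $\bar\Pi_j$, and average over the other inputs and over $i$. We obtain $m^{-1}\sum_jV(\bar\Pi_j)\ge2m/(\Gamma\rho a^2)$. The first two steps of \eqref{eq:chain}, averaged over $j$, give the lower bound.

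For achievability, apply Theorem~\ref{thm:pivot}(c) with $\alpha^2=2m/\rho$, $\omega=q+1$, and symmetric masks approaching the supremum in \eqref{eq:G}.\qed

\section{Calibration for Table~\ref{tab:compare}}
\label{app:numbers}
We use the order $\nu=24$. The target is met if $e^{23d_{24}}-1\le3.87\times10^{-4}$, because
\[
\frac{29{,}653\cdot3.87\times10^{-4}+\ln10^5}{23}<\frac{22.99}{23}<1.
\]

\noindent\textbf{One group of 50.}
Take the even mask with $\tau=1/20$ and scale $a=5400$. Then $b=1/(aV)<0.002$, so $b<1/(2n)$.

With probability $\tau k_n/n=0.026$, client 1 is in the majority of an unbalanced mask. In that case $x=n/(2a\tau k_n)=1/280.8$ and $y=25x$, and
\[
B_{24}(x,y)=\frac12\left[\frac{256.8}{280.8}\Bigl(\frac{256.8}{254.8}\Bigr)^{23}+\frac{304.8}{280.8}\Bigl(\frac{304.8}{306.8}\Bigr)^{23}\right]<1.0143.
\]
With probability $0.95$, the mask is balanced. Then $x=1/(2a(1-\tau))=1/10260$, $y=49x$, and $B_{24}(x,y)<1+1.05\times10^{-5}$. In the remaining case, $x=0$ and $B_{24}=1$.

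By \eqref{eq:rdp}, $e^{23d_{24}}-1<3.82\times10^{-4}$. The worst-case MSE is $4\tau r^2a^2/n^2=0.93312$.

\noindent\textbf{Two groups of 25.}
Each group independently uses the odd mask with $b=1/1220$, so $V=0.52$ and $a=1220/0.52$. The groups may be public. With probability $0.52$, we have $(x,y)=(b,12b)$ and $B_{24}(x,y)<1+7.43\times10^{-4}$. Otherwise $x=0$. Hence $e^{23d_{24}}-1<3.87\times10^{-4}$, and the worst-case MSE is $2r^2a^2/50^2<1.762$.

\noindent\textbf{Remaining entries.}
The parameter-level budgets follow from Theorem~\ref{thm:pivot} and, for CPQ-$\lambda$ with $\lambda=0.627$, from Theorem~2 of \citet{salehi}. Their calibration of LDP-FL gives $r^2\alpha_m^2/50>22.78$. Theorem~\ref{thm:main}(b) then yields the lower bound $22.78/26-r^2/50>0.876$.

The hypercube mechanism of \citet{duchi} with pure budget $1$ has scale $(1+o(1))\,\alpha(1)\sqrt{\pi m/2}$. Its MSE at centered inputs is therefore about $r^2\alpha(1)^2\pi m/100\approx1.74$.

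\end{document}
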